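# The Worst-Case Cost Of Generalized Binary Search For Axis-Symmetric Object Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

In object localization, we use point queries to identify one of $n$ translates of a known set $S\subseteq\mathbb Z^d$. When $S$ is bounded, axis-symmetric and axis-convex, and the translates share a point, Mussmann and Liang (2018) showed that Generalized Binary Search (GBS) makes at most $(4d+3)\ln n$ queries. We show that the factor $d$ is unavoidable for GBS, although another algorithm avoids it. For $d\ge5$ and $n\ge d^4$, the worst-case cost of GBS over instances with at most $n$ translates lies between $(d-2)\ln(n/d^4)$ and $(d+2)\ln n$, whereas $\log_2 n+4d$ queries always suffice. A gap remains when $S$ is an $\ell_1$ ball: on a suitable set of at most $2^d$ translates, GBS makes $\Omega(d^2/\log d)$ queries where $5d$ suffice. We also show that the best split-neighborly parameter for this class of problems is $3d/2+O(1)$.

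## 1 Introduction

Generalized Binary Search (GBS) identifies an unknown hypothesis by repeatedly performing the test that divides the remaining candidates most evenly (Garey and Graham, 1974; Nowak, 2011). With $n$ hypotheses, its worst-case cost is within a factor $\lceil\log n\rceil$ of optimal (Arkin et al., 1998). Examples on which it does badly are usually abstract set systems built for the purpose (Kosaraju et al., 1999; Dasgupta, 2004), so one may hope that geometric structure rules them out.

Mussmann and Liang (2018) gave evidence for this hope through their *split-neighborly* condition. One of their applications is to locate an object $z\in\mathbb Z^d$ with tests that report whether $x-z$ lies in a sensing field $S$. Suppose that some test is positive for all candidate locations. They proved that GBS makes $O(\log n)$ queries when $S$ is a box, with a constant independent of $d$. For a general bounded, axis-symmetric, axis-convex $S$, their bound is $(4d+3)\ln n$. Their example for the necessity of $d$ has only $2d$ hypotheses. It therefore leaves open whether the cost of GBS behaves like $d+\log n$ or like $d\log n$, and the same question for the best algorithm.

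In this paper, we show that the two questions have different answers. The best algorithm pays the sum. GBS pays the product, with a coefficient of $\ln n$ between $d-2$ and $d+2$. We also examine norm balls, which motivated the problem. The table lists the worst case over instances with at most $n$ hypotheses and a common positive test. In every row, $\log n+4d$ queries suffice.

| Sensing field | Worst-case cost of GBS | Range |
|---|---|---|
| Bounded, axis-symmetric, axis-convex | between $(d-2)\ln(n/d^4)$ and $(d+2)\ln n$ | $d\ge5$, $n\ge d^4$ |
| Ball of an axis-symmetric norm | at least $\frac d{30}\ln(n/d^4)$ | $d\ge80$, $n\ge d^4$ |
| $\ell_1$ ball | $\Omega(d\log n/\log d)$ | $d^5\le n\le2^{d^\kappa}$, $\kappa$ fixed, $d$ large |
| $\ell_2$ ball | $O(\log n+d\log^2d)$ | $d\ge2$ |

The lower bounds hold for every tie-breaking rule. In each of them, the set of candidate locations is part of the construction.

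### 1.1 Notation

We write $\log$ for the base-2 logarithm, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_B$ for the indicator vector of $B$. For $\sigma\in\{\pm1\}^d$, the coordinatewise product with $x$ is $\sigma x$. A vector $g$ *dominates* $v$ if $|v_i|\le|g_i|$ for all $i$.

## 2 Problem statement

A set $S\subseteq\mathbb Z^d$ is *axis-symmetric* if it is preserved by negating any one coordinate. It is *axis-convex* if it meets each axis-parallel line in an interval of integer points. Together, these conditions say that $S$ contains every integer vector dominated by one of its elements. We call a finite nonempty set with this property *solid*.

**Problem 1 (Object localization).** Fix a solid set $S\subseteq\mathbb Z^d$ and a set of hypotheses $\mathcal H\subseteq S$. The tests are the points of $\mathbb Z^d$. A test $x$ *accepts* $z\in\mathcal H$ if $x-z\in S$, and *rejects* it otherwise. The goal is to identify an unknown $z^*\in\mathcal H$ from the results of adaptively chosen tests.

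The condition $\mathcal H\subseteq S$ says that the test $0$ accepts every hypothesis. Up to translation, it is the condition that Mussmann and Liang (2018) use to obtain coherence $1/2$. Distinct translates of a finite set are different, so any two hypotheses are separated by some test.

GBS keeps the set $V$ of hypotheses consistent with the results so far, and performs a test that accepts as close to half of $V$ as possible. The *cost* of an algorithm is its largest number of queries over all $z^*\in\mathcal H$.

## 3 General analysis

### 3.1 Splits

Let $V\subseteq\mathcal H$ have $N\ge2$ elements. Each test divides $V$ into two parts. Let $k=k(V)\ge1$ be the largest size of the smaller part over all tests. We call $k/N$ the *best split* of $V$. A step of GBS removes at least $k$ hypotheses from $V$.

Every test accepts at most $k$ or at least $N-k$ elements of $V$. When $N>2k$, let $M$ be the set of tests of the second kind. It is finite and contains $0$.

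### 3.2 Earlier work: split-neighborly

Let $\Delta(x,x')$ be the set of hypotheses rejected by $x$ and accepted by $x'$. Draw an edge from $x$ to $x'$ if every subset of $\Delta(x,x')$ with at least two elements has best split at least $1/s$. The problem is *$s$-split-neighborly* if this directed graph is strongly connected.

**Theorem 3.1 (Mussmann and Liang, 2018).** *Every instance of Problem 1 is $(4d+1)$-split-neighborly. If an instance is $s$-split-neighborly, then every $V\subseteq\mathcal H$ with $|V|\ge2$ has best split at least $1/(s+2)$.*

Their proof fixes each coordinate with four tests. We repeat that argument in the first half of the next lemma, and then observe that it also makes $M$ symmetric.

**Lemma 3.1.** *If $N>6k$, there is $\mu\in\mathbb Z^d$ such that, for each $i$, at most $4k$ elements $z\in V$ have $z_i\ne\mu_i$. Moreover, $M-\mu$ is axis-symmetric.*

*Proof.* Choose $c_1\le0\le c_2$ such that $c_1e_i,c_2e_i\in M$ and $(c_1-1)e_i,(c_2+1)e_i\notin M$. All but at most $4k$ elements of $V$ agree with the majority on these four tests. For such a $z$, the integers $t$ for which $te_i$ accepts $z$ form the interval $[c_1,c_2]$. This interval is symmetric about $z_i$, so $z_i=(c_1+c_2)/2$. Call this value $\mu_i$.

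Let $x\in M$, and let $x'$ be its reflection in the hyperplane $x_i=\mu_i$. The two tests agree on every $z$ with $z_i=\mu_i$. Hence $x'$ accepts at least $N-5k>k$ elements, and $x'\in M$. ∎

### 3.3 A sharp upper bound for GBS

We replace the union bound over $4d$ tests by an average over reflections.

**Lemma 3.2.** *If $d\ge4$, then $N\le(d+2)k+d+1$.*

*Proof.* We may assume $N>6k$. Translate hypotheses and tests so that $\mu=0$ in Lemma 3.1. Let $y\in M$ have the largest coordinate sum. By symmetry, $y\ge0$, and for all $\sigma$ and $j$ we have $\sigma y\in M$ and $\sigma(y+e_j)\notin M$. For uniformly random $\sigma$, define
$$r(z)=\Pr_\sigma[\sigma y\text{ rejects }z],\qquad A_j(z)=\Pr_\sigma[\sigma(y+e_j)\text{ accepts }z],$$
and $\phi(z)=2r(z)+\sum_jA_j(z)$. Then
$$\sum_{z\in V}\phi(z)\le(d+2)k.$$

Suppose $z_j\ne0$. With probability at least $1/2-r(z)$, the sign $\sigma_j$ is opposite to that of $z_j$ and $\sigma y$ accepts $z$. For such a $\sigma$, flip $\sigma_j$ to obtain $\sigma'$. Since $\big|y_j+1-|z_j|\big|\le y_j+|z_j|$, the vector $\sigma y-z$ dominates $\sigma'(y+e_j)-z$. Therefore
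$$A_j(z)\ge1/2-r(z).$$
In particular, $\phi(z)\ge1$ if $z$ has at least two nonzero coordinates.

Now let $z=te_j$ with $t\neq0$. Whether $\sigma y$ accepts $z$ depends only on $\sigma_j$. So either $r(z)\ge1/2$, which gives $\phi(z)\ge1$, or $r(z)=0$. In the latter case, $y+|t|e_j\in S$ and $A_j(z)\ge1/2$. If also $y+(|t|+1)e_j\in S$, then $A_j(z)=1$. Otherwise $|t|$ is the largest integer with $y+|t|e_j\in S$, which happens for at most two hypotheses on each axis.

Thus $\phi(z)\ge1$, except possibly for $z=0$ and for at most $2d$ hypotheses with $\phi(z)\ge1/2$. Hence $\sum_z\phi(z)\ge N-d-1$. ∎

**Theorem 3.2.** *For $d\ge5$, the cost of GBS on any instance of Problem 1 with $n$ hypotheses is at most $(d+2)\ln n$.*

*Proof.* If $n<d$, the trivial bound $n-1$ suffices. Otherwise, by Lemma 3.2, each query multiplies $N-d-1$ by at most $1-1/(d+2)$ while this quantity is positive. After $\lceil(d+2)\ln(n/d)\rceil$ queries, at most $2d+1$ hypotheses remain, and $2d$ more queries finish. Finally, $2d+1\le(d+2)\ln d$ for $d\ge5$. ∎

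The same lemma determines the split-neighborly parameter up to an additive constant.

**Theorem 3.3.** *For $d\ge4$, every instance of Problem 1 is $\frac{3d+5}2$-split-neighborly. Some instance is not $s$-split-neighborly for any $s<\frac{3d-4}2$.*

The proof is in Appendix A.1. The theorem corrects a remark in the appendix of Mussmann and Liang (2018), which states that the $2d$ tips $\pm\ell e_i$ of a cross give an instance that is not $(2d-3)$-split-neighborly. That remark overlooks tests such as $\ell e_1+\ell e_2$, which accept two tips. Its conclusion that the parameter must grow linearly in $d$ is correct.

### 3.4 The optimal cost

The four tests of Lemma 3.1 determine a coordinate permanently. An algorithm that finishes each coordinate before starting the next therefore pays for the dimension only once.

**Theorem 3.4.** *Every instance of Problem 1 with $n$ hypotheses can be solved with at most $\log n+4d$ queries. If $n\ge2d^2$ is a multiple of $d$, some instance requires at least $\log(n/d)+d-2$ queries.*

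*Proof.* We use the alphabetic codes of Gilbert and Moore (1959). Given positive probabilities $p_v$ on a finite ordered set, there is a search procedure with threshold comparisons that finds each value $v$ within $\log(1/p_v)+2$ comparisons.

For each $i$, let $E_i^\pm(z)$ be the largest $t\ge0$ such that $\pm te_i$ accepts $z$. For $t\ge0$, the test $\pm te_i$ is exactly the comparison $E_i^\pm(z)\ge t$. Find the $2d$ values $E_i^\pm(z^*)$ in turn, each time taking $p_v$ to be the fraction of the current set $V$ with value $v$. A search that shrinks $V$ to $V'$ costs at most $\log(|V|/|V'|)+2$, and these costs sum to at most $\log n+4d$. By symmetry, $z_i^*=(E_i^+(z^*)-E_i^-(z^*))/2$.

The lower bound is proved in Appendix A.1. ∎

## 4 Application of analysis

We now construct instances on which GBS keeps postponing the tests that would determine a coordinate. The hypotheses are arranged in layers of geometrically increasing size. Each layer has a *decoy* test that accepts exactly that layer. The decoy of the largest layer gives the best split, but a negative result says nothing about the other layers.

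Geometric layers are the classical way to mislead greedy set cover (Johnson, 1974). The difficulty here is that we cannot choose the tests. Every translate of $S$ is available, and each point added to $S$ brings with it every point that it dominates. We must show that none of the resulting tests beats the decoy.

The following lemma handles the counting. For a real $D\ge3$, let $\rho=e^{1/D}$, $a_1=1$, and $a_{t+1}=\lceil\rho a_t\rceil$. Since $\rho-1>1/D$ and $\rho^2-1>2/D$, summing geometric series gives
$$\sum_{s\le t}a_s<(D+1)a_t,\qquad a_t+a_{t-2}+a_{t-4}+\cdots<\Big(\frac D2+1\Big)a_t,\qquad a_t<D\rho^t.\tag{1}$$

**Lemma 4.1.** *Let $p\ge2$ be an integer with $pD(D+1)\le d^4\le n$, and let $T=\max(2,\lfloor D\ln(n/d^4)\rfloor)$. Suppose $\mathcal H$ is a disjoint union of layers $W_1,\dots,W_T$ with $|W_t|=pa_t$, and write $V_t=W_1\cup\dots\cup W_t$. Suppose that for each $t$:*

1. *some test accepts exactly $W_t$;*
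2. *every nonzero test accepts either a subset of one layer or fewer than $|W_t|$ elements of $V_t$.*

*Then $|\mathcal H|\le n$, and GBS has cost at least $D\ln(n/d^4)$ under any tie-breaking rule.*

*Proof.* If $T=2$, then $|\mathcal H|=3p\le n$. Otherwise (1) gives $|\mathcal H|<pD(D+1)\rho^T\le n$.

The sequence $a_t$ begins $1,2,3$ and satisfies $a_t<a_{t+1}\le2a_t$. By induction, $|W_t|\le|V_t|/2$ for $t\ge3$. So when $V=V_t$ with $t\ge3$, GBS must choose a test that accepts exactly $W_t$ within $V_t$. If $z^*\in V_2$, it takes $T-2$ queries to reach $V_2$. Since $|V_2|\ge6$, some such $z^*$ needs three more. The cost is at least $T+1$. ∎

### 4.1 Axis-symmetric, axis-convex fields

Call a pair of coordinates a *plane*. We will place each hypothesis in a plane, and use decoys that point along the main diagonal.

**Lemma 4.2.** *Let $d\ge3$. Suppose each index $u\in\{1,\dots,n'\}$ is assigned a plane $P(u)$ and a layer $t(u)\in\{1,\dots,T\}$. There is an instance of Problem 1 with distinct hypotheses $z_1,\dots,z_{n'}$, where $z_u$ has support $P(u)$ and both of its nonzero entries have sign $(-1)^{t(u)}$, with the following properties. Each layer is exactly the set accepted by some test, and the set accepted by any nonzero test is contained in one of:*

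* *(i) a single layer;*
* *(ii) a set $\{z:z_i>0\}$ or $\{z:z_i<0\}$;*
* *(iii) the hypotheses of one plane together with at most four others.*

*Proof.* Let $K=3T$ and $R=K(n'+1)$. For $P(u)=\{i,j\}$ with $i<j$, define
$$z_u=(-1)^{t(u)}\big((R+Ku)e_i+(R-Ku)e_j\big),\qquad x^t=(-1)^t\,t\,\mathbf 1\quad(0\le t\le T).$$
The $2n'$ numbers $R\pm Ku$ are distinct positive multiples of $K$. Let $S$ consist of all integer vectors dominated by one of the *generators*
$$g_{u,t}=z_u-x^t,\qquad t\in\{0,t(u)\}.$$
Then $S$ is solid and contains every $z_u$, and $x^t$ accepts all of layer $t$. The absolute entries of $g_{u,t}$ are $|z_{u,i}|-t$ for $i\in P(u)$, and $t$ elsewhere.

Call an entry *large* if its absolute value exceeds $T$. The generator $g_{u,t}$ is large exactly on $P(u)$. Consequently,
$$v\in S\text{ has at most two large entries, and if }v_i,v_j\text{ are large then }|v_i|+|v_j|\le2R.\tag{2}$$

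Fix a test $x\ne0$, and let $B$ be the set of its large coordinates. Say that $i$ *cancels* $u$ if $i\in P(u)$ and $|x_i-z_{u,i}|\le T$. In that case $i\in B$, and $x_i$ has the sign of $z_{u,i}$. Since $K>2T$, each coordinate cancels at most one index. If $z_u$ is accepted and not cancelled, then $x-z_u$ is large on $P(u)$, so (2) gives $B\subseteq P(u)$.

*Case $|B|\ge2$.* If $|B|\ge5$, every $x-z_u$ has at least three large entries, and nothing is accepted. Otherwise at most four indices are cancelled, and every other accepted index has $P(u)=B$. This is (iii).

*Case $B=\{i\}$.* Every accepted $z_u$ has $P(u)=\{i,j\}$ for some $j$. If $x_i$ and $z_{u,i}$ had opposite signs, then $x-z_u$ would be large at $i$ and $j$, with
$$|x_i-z_{u,i}|+|x_j-z_{u,j}|\ge2R+|x_i|-|x_j|>2R.$$
This contradicts (2), so (ii) holds.

*Case $B=\emptyset$.* Let $z_u$ be accepted. Then $x-z_u$ is large on $P(u)$, so it is dominated by a generator $g_{w,t}$ with $P(w)=P(u)$. If $w\ne u$, one entry of $z_w$ is smaller in absolute value than the corresponding entry of $z_u$ by at least $K>T$, which rules out domination. Hence $w=u$, and for some $t\in\{0,t(u)\}$,
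$$(-1)^{t(u)}x_i\ge t\ \ \text{for }i\in P(u),\qquad|x_l|\le t\ \ \text{for }l\notin P(u).\tag{3}$$
Let $A$ be the set of coordinates at which $|x_l|=\|x\|_\infty$. If $A\not\subseteq P(u)$, then (3) forces $t=\|x\|_\infty\ge1$ and $P(u)\subseteq A$. Therefore $t(u)=\|x\|_\infty$ and $|A|\ge3$.

If $|A|\ge3$, this applies to every accepted hypothesis, and (i) holds. In particular, $x^t$ accepts exactly layer $t$. If $|A|\le2$, every accepted $z_u$ has $A\subseteq P(u)$. Fix $i\in A$. By (3), each such $z_{u,i}$ has the sign of $x_i$, and (ii) holds. ∎

**Theorem 4.1.** *For $d\ge5$ and $n\ge d^4$, there is an instance of Problem 1 with at most $n$ hypotheses on which GBS has cost at least $(d-2)\ln(n/d^4)$, under any tie-breaking rule.*

*Proof.* Take $D=d-2$, $p=\binom d2$, and $T$ as in Lemma 4.1. Apply Lemma 4.2 with $a_t$ hypotheses of layer $t$ in each of the $p$ planes.

Each coordinate belongs to $d-1$ planes, and the signs of the layers alternate. By (1), a test of type (ii) accepts at most
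$$(d-1)(a_t+a_{t-2}+\cdots)<(d-1)\tfrac d2\,a_t=|W_t|$$
elements of $V_t$. A test of type (iii) accepts fewer than $(d-1)a_t+4\le|W_t|$. Lemma 4.1 now applies. ∎

By Theorem 3.2, the coefficient $d-2$ cannot be raised by more than $4$. By Theorem 3.4, the ratio between the cost of GBS and the optimal cost on these instances is at least $(d-2)\ln2-o(1)$ as $n\to\infty$. For $n=2^d$, it is at least $(1/5-o(1))\ln n$. Up to a constant factor, this is the largest ratio that GBS can have on any problem with at most $n$ hypotheses.

### 4.2 Norm balls

The field in Lemma 4.2 is far from convex, and its decoys cannot work for a convex field. There, a hypothesis accepted by $0$ and by $t\mathbf 1$ is also accepted by $\mathbf 1$. Nevertheless, convexity changes only the constant.

**Theorem 4.2.** *For $d\ge80$ and $n\ge d^4$, there are a norm on $\mathbb R^d$, invariant under sign changes of coordinates, and a set of at most $n$ hypotheses in $S=\{v\in\mathbb Z^d:\|v\|\le1\}$, on which GBS has cost at least $\frac d{30}\ln(n/d^4)$ under any tie-breaking rule.*

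The proof is in Appendix A.2. We divide the coordinates into two halves and make each decoy constant on each half. The layer is then encoded by the ratio of the two constants.

### 4.3 The $\ell_1$ and $\ell_2$ balls

So far, we have designed the sensing field. GBS can also lose a factor of order $d/\log d$ on a standard one.

**Theorem 4.3.** *Fix an integer $\kappa\ge1$. For all sufficiently large $d$ and all $n$ with $d^5\le n\le2^{d^\kappa}$, there are a radius $R$ and a set of at most $n$ hypotheses in $S=\{v\in\mathbb Z^d:\|v\|_1\le R\}$ on which GBS has cost $\Omega\big(\frac{d\log n}{\kappa\log d}\big)$ under any tie-breaking rule.*

The proof is in Appendix A.3. Each layer now has its own partition of the coordinates into small blocks, and GBS removes the layer one block at a time. Taking $n=2^d$ gives cost $\Omega(d^2/\log d)$, while the algorithm of Theorem 3.4 uses at most $5d$ queries.

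For Euclidean balls, the dimension enters the cost of GBS only through an additive term.

**Theorem 4.4.** *Let $d\ge2$ and $S=\{v\in\mathbb Z^d:\|v\|_2\le R\}$. For any $R\ge0$ and any $n$ hypotheses in $S$, GBS has cost $O(\log n+d\log^2d)$, with an absolute implied constant.*

The proof, in Appendix A.4, shows that a set with no good split contains many hypotheses that differ from one center by short sparse vectors. Such a set must be small.

## 5 Discussion and related work

The closest work is that of Mussmann and Liang (2018), who extended the neighborly analysis of Nowak (2011). The problem, the partition of tests by their majority result, and the four-test argument in Lemma 3.1 are theirs. Our results show that their bound for GBS has the right order when $n\ge d^5$, and that its leading constant can be improved by a factor of about four and no more. For fixed $d$, GBS is still within a constant factor of optimal, but that factor grows linearly in $d$.

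For general hypothesis classes, Arkin et al. (1998) proved the logarithmic approximation ratio of GBS for worst-case cost. Bshouty and Makhoul (2018) bounded its cost by $\ln n$ times a density parameter, which is essentially the reciprocal of the smallest best split. The extended teaching dimension bounds of Moshkov (1982) and Hegedűs (1995), combined with the four-test argument, give an algorithm of cost $O(d+d\log n/\log d)$ for Problem 1. Theorem 3.4 improves this by applying the codes of Gilbert and Moore (1959) one coordinate at a time. For average cost, Li, Liang and Mussmann (2019) determined the order of the approximation ratio of GBS, building on Kosaraju et al. (1999) and Dasgupta (2004). The lower bounds in that line of work choose the tests freely, whereas ours must allow every translate of a single shape.

Crombez, da Fonseca and Gerard (2020) studied the localization of a planar lattice shape after a first hit, counting only negative results. Lobel, Paes Leme and Vladu (2016) showed that cutting through the centroid loses a factor of the dimension in a different search problem, where an adversary chooses the direction of each cut.

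Our lower bounds concern worst-case cost and use a chosen subset $\mathcal H\subseteq S$. We do not know whether GBS can cost $\Omega(d\log n)$ for large $n$ when $\mathcal H=S$, or how large its average cost can be on Problem 1. For $\ell_1$ balls, a factor $\log d$ remains between Theorems 3.2 and 4.3.

## A Appendix

### A.1 Split-neighborly parameter and optimal cost

**Upper bound in Theorem 3.3.** We first show that $N\ge5$ implies $k\ge2$. Since $S=-S$, whenever $x$ accepts $z$ and $z'$, so does $z+z'-x$.

Suppose $k=1$, so that every test accepting two elements of $V$ lies in $M$. Order $\mathbb Z^d$ lexicographically. Let $x$ be the largest element of $M$, and let $z<z'$ be the two smallest elements of $V$ that it accepts. Then $x'=z+z'-x$ lies in $M$. At most three elements of $V$ are less than or equal to $z'$, and $x'$ accepts at least four, so $x'$ accepts some $w>z'$. Hence $w+z'-x'=x+(w-z)$ lies in $M$. This contradicts the choice of $x$.

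For $N\ge5$, Lemma 3.2 now gives
$$\frac Nk\le d+2+\frac{d+1}2=\frac{3d+5}2.$$
For $2\le N\le4$, we have $N/k\le4$. So every ordered pair of tests is an edge of the test graph. ∎

**The cross.** Both lower bounds use $S=\{te_i:|t|\le\ell,\ 1\le i\le d\}$ with $0\notin\mathcal H$. A test with one nonzero coordinate accepts only hypotheses on that axis. A test with two nonzero coordinates $i,j$ can accept only $x_ie_i$ and $x_je_j$. A test with more nonzero coordinates accepts nothing.

**Lower bound in Theorem 3.3.** Take $\ell=2$ and $\mathcal H=\{-2e_i,e_i,2e_i:1\le i\le d\}$. No nonzero test accepts both $2e_i$ and $-2e_i$. So every nonzero test accepts at most two of the $3d$ hypotheses. If the instance is $s$-split-neighborly, Theorem 3.1 gives $2/(3d)\ge1/(s+2)$, that is, $s\ge(3d-4)/2$. ∎

**Lower bound in Theorem 3.4.** Take $\ell=n/d\ge2d$ and $\mathcal H=\{te_i:1\le t\le\ell,\ 1\le i\le d\}$. Give a negative result to the first $d-1$ nonzero tests. Some axis contains none of these tests, and it retains at least $\ell-d+1>\ell/2$ hypotheses. So at least $\log\ell-1$ further queries are needed. ∎

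### A.2 Norm balls

*Proof of Theorem 4.2.* Let $m=\lfloor d/2\rfloor$. We construct an axis-symmetric convex body $C\subseteq\mathbb R^{2m}$. If $d$ is odd, we use $C\times[-\frac12,\frac12]$, for which tests with a nonzero last coordinate accept nothing.

**Construction.** Divide the $2m$ coordinates into sets $I$ and $J$ of size $m$. Take $p=m^2$, $D=m/10-1$, and $T$ as in Lemma 4.1. Since $d\ge80$, we have $D\ge3$ and $D\ge d/30$. Give layer $t$ exactly $a_t$ indices in each plane $\{i,j\}$ with $i\in I$ and $j\in J$.

Assign to the indices $u$ distinct rational points $(\xi_u,\eta_u)$ of the unit circle with both entries in $[3/5,4/5]$. For $P(u)=\{i,j\}$, define
$$z_u=K(\xi_ue_i+\eta_ue_j),\qquad x^t=T\,\mathbf 1_I+(T+t)\,\mathbf 1_J,$$
where $K$ is a large common multiple of the denominators. Let $C$ be the convex hull of the vectors $z_u$ and $z_u-x^{t(u)}$ under all sign changes. For large $K$, the latter vectors have no zero entry, so $C$ is the unit ball of a norm. Let $S=C\cap\mathbb Z^{2m}$. Then $\mathcal H\subseteq S$, and $x^t$ accepts all of layer $t$.

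**Valid inequalities.** Fix $u$, with plane $\{i,j\}$ and layer $t$. Let $\gamma=\xi_uT+\eta_u(T+t)\le\sqrt5\,T$. For a set $L$ of five coordinates outside $\{i,j\}$, consider the seminorm
$$f(v)=\xi_u|v_i|+\eta_u|v_j|+\frac\gamma5\sum_{l\in L}\frac{|v_l|}{x^t_l}.$$
It does not depend on $K$, and its coefficients on $L$ are at most $1/\sqrt5$. For large $K$, we have $f(z_u)=f(z_u-x^t)=K$.

Let $w\ne u$. If $P(w)=P(u)$, then $f(z_w)/K=\xi_u\xi_w+\eta_u\eta_w<1$. Otherwise the two planes share at most one coordinate, and
$$f(z_w)/K\le\frac{16}{25}+\frac4{5\sqrt5}<1.$$
There are finitely many triples $(u,L,w)$. So we can choose $K$ large enough that $f(z_w)+f(x^{t(w)})\le K$ for all of them. Each $f$ is then at most $K$ on $C$.

If $x$ accepts $z_u$, then $f(x-z_u)\le K$. Write $\lambda_l=|x_l|/x_l^t$ and $\theta=\xi_uT/\gamma\in(0,1)$. The triangle inequality gives
$$\theta\lambda_i+(1-\theta)\lambda_j\ge\frac15\sum_{l\in L}\lambda_l.\tag{4}$$

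**Classification of tests.** Fix $x\ne0$. A *top set* of $I$ is a set of five coordinates of $I$ with the largest values of $|x_l|$, with ties resolved in any way. Define top sets of $J$ likewise.

Suppose $x$ accepts $z_u$, and there are top sets $L_I$ and $L_J$ that avoid $P(u)=\{i,j\}$. Then $\lambda_i\le\lambda_l$ for $l\in L_I$, and $\lambda_j\le\lambda_l$ for $l\in L_J$. Applying (4) to both sets forces $\lambda$ to be constant on $L_I\cup L_J\cup\{i,j\}$. This has two consequences. First, $|x_l|$ attains its maximum over $I$ at least six times, and likewise over $J$. We call a test with this property *flat*. Second,
$$\frac{\max_{l\in I}|x_l|}T=\frac{\max_{l\in J}|x_l|}{T+t(u)}.\tag{5}$$

If $x$ is flat, such top sets exist for every $u$. Then (5) holds for every accepted hypothesis, so $x$ accepts a subset of one layer. In particular, $x^t$ accepts exactly $W_t$.

If $x$ is not flat, fix top sets $L_I$ and $L_J$. The plane of every accepted hypothesis meets these ten coordinates. By (1), the number of accepted elements of $V_t$ is at most
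$$10m\sum_{s\le t}a_s<10m(D+1)a_t=|W_t|.$$
Lemma 4.1 completes the proof. ∎

### A.3 The $\ell_1$ ball

*Proof of Theorem 4.3.* Let $c=4\kappa+2$ and $\nu=\binom c{c/2}^2$. By Bertrand's postulate, choose a prime $m$ with $d/(2c)<m\le d/c$. For large $d$, we have $m\ge4\nu\ge c$. Let
$$T=\Big\lfloor\frac12\Big(\frac{\log n}{\log d}-1\Big)\Big\rfloor.$$
Then $2\le T\le d^\kappa/\log d\le m^\kappa$ for large $d$.

**Construction.** Identify $cm$ of the coordinates with $\{1,\dots,c\}\times\mathbb F_m$. As in the Reed–Solomon code, let a *block* be the graph on $\{1,\dots,c\}$ of a polynomial of degree at most $\kappa$. Distinct blocks share at most $\kappa$ coordinates. Grouping polynomials that differ by a constant gives $m^\kappa$ families, each consisting of $m$ disjoint blocks. Assign a different family to each layer $t\le T$.

A *half* of a block is a subset of size $c/2$. A *pattern* of layer $t$ is the union of halves of two different blocks of its family. Each pair of blocks gives $\nu$ patterns. A pattern meets a block of any other family in at most $2\kappa<c/2$ coordinates.

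Let $b_t=(1+(m-1)\nu)^{t-1}$ and $R=b_T+c$. For each pattern $F$ of layer $t$, put into $\mathcal H$ exactly $b_t$ distinct nonnegative integer vectors with support $F$ and $\ell_1$ norm $R$. We have
$$(m-1)\nu\sum_{s<t}b_s=b_t-1.\tag{6}$$
So the layers below $t$ contain $\frac m2(b_t-1)$ hypotheses, and $|\mathcal H|=\frac m2(b_{T+1}-1)\le d^{2T+1}\le n$.

**States.** Consider the following state, with $t\ge2$. Some $r\ge2$ blocks of family $t$ are *live*, and a pattern is live if both of its blocks are. The set $V$ consists of the hypotheses on live patterns and all hypotheses of lower layers. Initially $t=T$ and $r=m$.

The test $\mathbf 1_B$, for a block $B$, accepts a hypothesis with support $F$ exactly when $|F\cap B|\ge c/2$. For a live block $B$, it therefore accepts exactly the $(r-1)\nu b_t$ elements of $V$ on live patterns that meet $B$. This is at most half of $V$, because the number rejected is
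$$\binom{r-1}2\nu b_t+\frac m2(b_t-1)\ge\Big(\binom{r-1}2+1\Big)\nu b_t\ge(r-1)\nu b_t.$$

**No other test is better.** Fix $x\ne0$, and give coordinate $i$ the weight $w_i=|x_i|/\|x\|_1$. Call a pattern $F$ *heavy* if its total weight satisfies $w(F)\ge1/2$. A hypothesis $z$ with support $F$ has
$$\|x-z\|_1\ge R+(1-2w(F))\|x\|_1,$$
so it can be accepted only if $F$ is heavy.

Each coordinate of a live block belongs to $(r-1)\nu/2$ live patterns. Hence the weights of the live patterns sum to at most $(r-1)\nu/2$, and at most $(r-1)\nu$ of them are heavy. In the same way, each lower layer has at most $(m-1)\nu$ heavy patterns. By (6), $x$ accepts at most $b_t-1$ hypotheses of lower layers. So if fewer than $(r-1)\nu$ live patterns are heavy, $x$ accepts fewer elements of $V$ than $\mathbf 1_B$ does.

Suppose instead that exactly $(r-1)\nu$ live patterns are heavy. Then $w$ is supported on the live blocks, and every live pattern has weight $0$ or $1/2$. There are two cases.

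* *Only one block $B$ has positive weight.* Every half of $B$ has weight $0$ or $1/2$, and complementary halves have total weight $1$. So all halves have the same weight, and $w$ is constant on $B$.
* *Two blocks $B,B'$ have positive weight.* Fix a half $A$ of $B$ with $w(A)>0$. Every half of $B'$ has weight $1/2-w(A)$, so $w$ is constant on $B'$. Similarly, $w$ is constant on $B$, and it follows that $w(B)+w(B')=1$. A third live block would form with $B$ a pattern of weight $w(B)/2\in(0,1/2)$. Hence $r=2$.

In both cases, every heavy live pattern meets $B$. Also, $w$ is constant on each live block, so every pattern of a lower layer has weight at most $2\kappa/c<1/2$. Thus, within $V$, the test $x$ accepts a subset of what $\mathbf 1_B$ accepts.

**Conclusion.** In each such state, GBS must choose a test that acts on $V$ like $\mathbf 1_B$ for some live block $B$. A negative result removes $B$ from the live blocks and leaves the lower layers intact. After $m-1$ such queries, layer $t$ is gone and we are in the initial state of layer $t-1$. If $z^*$ is in layer $1$, GBS therefore makes at least
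$$(T-1)(m-1)=\Omega\Big(\frac{d\log n}{\kappa\log d}\Big)$$
queries. ∎

### A.4 The $\ell_2$ ball

*Proof of Theorem 4.4.* Let $\Lambda=8d\log(2d^2)$. We claim that every $V$ with $N\ge2$ elements satisfies
$$\frac kN\ge\min\Big(\frac1{24},\frac{\log(N/4)}\Lambda\Big).\tag{7}$$

Assume $N\ge24k$, and translate so that $\mu=0$ in Lemma 3.1. Take any $x\in M$. Then $-x\in M$, and at least $N-2k>k$ elements of $V$ are accepted by both tests. By convexity they are accepted by $0$, so $0\in M$. Let $t\ge0$ be the largest integer with $t\mathbf 1\in M$. By symmetry, $t\sigma\in M$ and $(t+1)\sigma\notin M$ for all $\sigma\in\{\pm1\}^d$.

By Markov's inequality, all but at most $2k+4k$ elements $z\in V$ satisfy
$$\Pr_\sigma[t\sigma\text{ rejects }z]<\tfrac12,\qquad\Pr_\sigma[(t+1)\sigma\text{ accepts }z]<\tfrac14.$$
Fix such a $z$. We have $\sigma\cdot z\le0$ with probability at least $1/2$, so $t\sigma$ accepts $z$ for one such $\sigma$. We have $\sigma\cdot z\ge\|z\|_\infty$ with probability at least $1/4$, so $(t+1)\sigma$ rejects $z$ for one such $\sigma$. Expanding the squared distances gives
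$$t^2d+\|z\|_2^2\le R^2<(t+1)^2d+\|z\|_2^2-2(t+1)\|z\|_\infty.$$
Hence $\|z\|_\infty<d$.

By Lemma 3.1, the elements of $V$ have at most $4kd$ nonzero entries in total. So at most $N/2$ of them have more than $8kd/N$ nonzero entries. Therefore at least $N/2-6k\ge N/4$ elements of $V$ are sums of $\lfloor8kd/N\rfloor$ vectors from the set $\{ae_i:|a|<d,\ 1\le i\le d\}$, which has at most $2d^2$ elements. This gives $N/4\le(2d^2)^{8kd/N}$, and (7) follows.

By (7), for $j\ge3$, GBS makes at most $1+\max(24,\Lambda/(j-2))$ queries while $2^j\le|V|<2^{j+1}$. It makes at most six queries once $|V|<8$. Summing over $j\le\log n$ gives
$$O(\log n+\Lambda\log\Lambda)=O(\log n+d\log^2d).\qquad∎$$
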